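\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newenvironment{proof}{\begin{trivlist}\item[]{\bf Proof.} }{\hfill$\square$\end{trivlist}}

\begin{document}
\title{An iterative scheme with Morozov's discrepancy principle\\ for nonlinear equations with monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A Newton-type scheme is constructed for ill-posed equations with monotone operators. Its iterates use neither the noise level $\delta$ nor bounds on the operator. They are stopped by the classical test $\|F(u_n)-f_\delta\|\le C\delta$, where $C>1$ is prescribed arbitrarily. Convergence in norm to the minimal-norm solution and an error estimate are proved without source or nonlinearity conditions. If $F'$ is Lipschitz on balls, the scheme takes $o(\delta^{-2/5})$ Newton steps. If, in addition, the error of Lavrentiev's method with exact data is $O(a^\nu)$, $0<\nu<1$, the scheme reaches the accuracy $O(\delta^{\nu/(1+\nu)})$ in $O(\delta^{-\frac25\frac{1-\nu}{1+\nu}}\log\frac1\delta)$ steps. No deterministic method has a smaller exponent in the number of steps. For $\nu=1/2$ the logarithm is also shown to be necessary for adaptive methods.
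\end{abstract}

\section{Introduction}

This paper deals with the stable solution of the equation
\begin{equation}\label{eq}
F(u)=f,
\end{equation}
where $F$ is a continuous operator on a real Hilbert space $H$, and
$$
\langle F(u)-F(v),u-v\rangle\ge0,\qquad u,v\in H.
$$
We suppose that \eqref{eq} has solutions and write $y$ for the one of least norm. Only an element $f_\delta$ with $\|f_\delta-f\|\le\delta$ is available. For $a>0$ let $V_a$ solve Lavrentiev's equation with exact data, $F(V_a)+aV_a=f$. Smoothness will be used only to implement the scheme and to count its steps. For these purposes we consider two conditions on the G\^ateaux derivative, each required for all $R>0$ and $\|u\|,\|v\|\le R$:
\begin{align}
\|F'(u)\|&\le M_1(R),\label{M1}\\
\|F'(u)-F'(v)\|&\le M_2(R)\|u-v\|.\label{M2}
\end{align}

Hoang and Ramm \cite[Theorem 10]{HR} analysed the iteration
\begin{equation}\label{old}
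u_{n+1}=u_n-(F'(u_n)+a_nI)^{-1}[F(u_n)+a_nu_n-f_\delta],\qquad a_n=\frac{d_0}{(d+n)^\beta},
\end{equation}
with $0<\beta\le1$, stopped as soon as $\|F(u_n)-f_\delta\|\le C\delta^\gamma$. They assumed that $F,F',F''$ are bounded on balls, and that $d_0$ is large in terms of these bounds and of $\|y\|$. They proved convergence to $y$, without an error estimate, if $\gamma<1$ and the stopping indices tend to infinity.

The value $\gamma=1$, which is Morozov's principle, is impossible for \eqref{old}. Following \cite[Remark 3]{HRs}, take orthonormal $p,q$ and put $F(u)=\langle u,p\rangle p$, $f=p$, $f_\delta=p+\delta q$. Then $u_{n+1}=p/(1+a_n)+\delta q/a_n$, and for $\gamma=1$ the stopped iterates tend to $p+q/\sqrt{C^2-1}\ne y$. In this example the number of steps has the order $\delta^{-\gamma/\beta}$.

The restriction $\gamma<1$ persists in the later discrepancy principles for general monotone operators in \cite{HRd,HRs,HKR}. Hofmann, Kaltenbacher and Resmerita \cite{HKR} obtain rates from Lepski\u\i's balancing principle, and note in their Remark 7 that they have none for the discrepancy principle. The modified rules of \cite{T,MN} give rates under source conditions and restrictions on the nonlinearity. For linear operators it is known that a second Lavrentiev step repairs Morozov's principle \cite{PH,P}.

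Our aim is a scheme, made of the same kind of linear solves as \eqref{old}, that admits $\gamma=1$ for general monotone operators. Theorem~\ref{main} provides it, with no condition on the initial parameter or on the stopping indices. The theorem also gives an error estimate of the kind known for the balancing principle, and a bound on the number of Newton steps that improves automatically with the smoothness of $y$. Theorem~\ref{lower} gives the corresponding lower bounds.

The scheme uses the idea of a second Lavrentiev step, and its analysis uses Lepski\u\i's idea of comparison with all smaller parameters. The new ingredient is a correction that halves the residual repeatedly and stops at a moment when the residual itself controls all these comparisons. For exact data, the optimal order $\varepsilon^{-2/5}$ of the work needed to reach a residual $\varepsilon$ was established in \cite{JY,ZW,ZC}, without a logarithmic factor in \cite{ZC}. We use a method of this order for the auxiliary equations and claim no novelty for that rate.

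\section{Auxiliary and main results}

Throughout, $a_0>0$ is arbitrary, $a_n:=2^{-n}a_0$, and $0<\sigma\le1/6$.

\subsection{Auxiliary results}

Let $G:H\to H$ be continuous and let $G-bI$ be monotone for some $b>0$. Then $G$ has exactly one zero \cite{D}. Expanding $\|G(u)-G(v)\|^2$ gives
\begin{equation}\label{basic}
\max\{b\|u-v\|,\ \|G(u)-G(v)-b(u-v)\|\}\le\|G(u)-G(v)\|.
\end{equation}
In particular, $\|V_a-y\|\le\|y\|$. It is also known that $V_a\to y$ as $a\to0$ \cite[Lemma 19]{HRs}.

Call a positive function $\varphi$ on $(0,a_0]$ a {\it majorant} if $\varphi(a)$ is nondecreasing, $\varphi(a)/a$ is nonincreasing, and
$$
\|y\|\le\varphi(a_0),\qquad \|V_a-y\|\le\varphi(a),\quad 0<a\le a_0.
$$
Every problem has a majorant that tends to zero with $a$, for example
\begin{equation}\label{phi0}
\varphi(a)=(1+\|y\|)\frac a{a_0}+\sup_{0<s\le a_0}\min\Big\{1,\frac as\Big\}\|V_s-y\|.
\end{equation}
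(To see that it tends to zero, split the supremum at $s=\sqrt{aa_0}$.) Majorants occur only in the analysis. Fix one and put
$$
\rho_n:=\varphi(a_n)+\frac\delta{a_n},\qquad\text{so that}\quad \rho_{n-1}\le2\rho_n.
$$

\begin{lem}\label{path}
Let $v_0=0$, and let $v_n$, $n\ge1$, satisfy
\begin{equation}\label{v}
\|F(v_n)+a_nv_n-f_\delta\|\le\sigma a_nd_n,\qquad d_n:=\|v_n-v_{n-1}\|.
\end{equation}
Then
$$
\|v_n-y\|\le2\rho_n,\qquad d_n\le6\rho_n,\qquad \|F(v_n)-f_\delta\|\ge\tfrac12a_nd_n.
$$
\end{lem}

\begin{proof}
By \eqref{basic}, $\|v_n-V_{a_n}\|\le\delta/a_n+\sigma d_n$. Hence
$$
(1-\sigma)\|v_n-y\|\le\rho_n+\sigma\|v_{n-1}-y\|.
$$
Since $\|v_0-y\|\le\rho_0$ and $1+4\sigma\le2(1-\sigma)$, the first estimate follows by induction. It implies the second.

Let $U_0:=0$, $d_0:=0$, and let $F(U_n)+a_nU_n=f_\delta$ for $n\ge1$. For $n\ge2$ monotonicity gives $\langle2U_{n-1}-U_n,U_n-U_{n-1}\rangle\ge0$. So $\langle U_{n-1},U_n-U_{n-1}\rangle\ge0$ for all $n\ge1$, and neither $\|U_{n-1}\|$ nor $\|U_n-U_{n-1}\|$ exceeds $\|U_n\|$. By \eqref{basic},
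$$
\|v_n-U_n\|\le\sigma d_n,\qquad\|F(v_n)-F(U_n)\|\le\sigma a_nd_n.
$$
Thus $(1-\sigma)d_n\le\|U_n\|+\sigma d_{n-1}$, and induction gives $(1-2\sigma)d_n\le\|U_n\|$. Therefore
$$
\|F(v_n)-f_\delta\|\ge a_n\|U_n\|-\sigma a_nd_n\ge(1-3\sigma)a_nd_n\ge\tfrac12a_nd_n.
$$
\end{proof}

We now describe the correction of $v_n$. Fix $n\ge1$ and abbreviate
$$
a:=a_n,\qquad b:=\sigma a,\qquad v:=v_n,\qquad p:=F(v)-f_\delta.
$$
Let $w_0:=v$, and let $w_1,w_2,\dots$ satisfy
\begin{equation}\label{w}
\|G_i(w_i)\|\le\sigma b\|w_i-v\|,\qquad G_i(w):=F(w)-f_\delta-2^{-i}p+b(w-v).
\end{equation}
Note that \eqref{w} holds for $i=0$ too. Put $D_i:=\max\{d_n,\|w_0-v\|,\dots,\|w_i-v\|\}$ and
\begin{equation}\label{u}
u_n:=w_m,\qquad m:=\min\{i\ge0:\ 2^{-i}\|p\|\le\sigma bD_i\}.
\end{equation}

\begin{lem}\label{corr}
The number $m$ is finite, $D_m\le3\rho_n/\sigma$, and
\begin{align}
\|F(u_n)-f_\delta\|&\le(1+18\sigma)\big(\delta+a_n\varphi(a_n)\big),\label{res}\\
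\|u_n-y\|&\le\rho_k+\frac{12}{\sigma^2}\,\frac{\|F(u_n)-f_\delta\|}{a_k},\qquad \forall k\ge n.\label{err}
\end{align}
\end{lem}

\begin{proof}
If $p=0$, then $m=0$. If $p\ne0$, then $G_1(v)\ne0$, so $w_1\ne v$ and $D_1>0$. In both cases $m$ is finite. Write $D:=D_m$.

{\it The residual is comparable to $aD$:}
\begin{equation}\label{two}
\frac{\sigma^2}3aD\le\|F(u_n)-f_\delta\|\le(1+2\sigma)bD.
\end{equation}
The upper bound follows from \eqref{w} and \eqref{u}. If $m=0$, then Lemma~\ref{path} gives $\frac12aD\le\|p\|\le\sigma^2aD$, so $D=0$. Let $m\ge1$. Multiply the identity
\begin{equation}\label{id}
F(w_i)-F(v)=G_i(w_i)-(1-2^{-i})p-b(w_i-v)
\end{equation}
with $i=m$ by $w_m-v$. Monotonicity and \eqref{w} give $\langle p,w_m-v\rangle\le0$. Consequently
\begin{align*}
\|F(w_m)-f_\delta\|&\ge\|2^{-m}p-b(w_m-v)\|-\sigma b\|w_m-v\|\\
&\ge(1-\sigma)\max\{2^{-m}\|p\|,\ b\|w_m-v\|\}.
\end{align*}
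Either $D=\|w_m-v\|$, or $D=D_{m-1}$. In the latter case the minimality of $m$ gives $2^{-m}\|p\|>\sigma bD/2$. So the maximum is at least $\sigma bD/2$, which proves \eqref{two}.

{\it The size of $D$.} Let $Y_i:=V_{a_{n+i}}$, so that $F(Y_i)=f-2^{-i}aY_i$. Then
$$
G_i(Y_i)=(1-2^{-i})(f-f_\delta)-2^{-i}\big[F(v)-F(Y_0)+a(Y_i-Y_0)\big]+b(Y_i-v).
$$
By \eqref{basic}, \eqref{v} and Lemma~\ref{path},
$$
\|F(v)-F(Y_0)\|\le\delta+6\sigma a\rho_n,\qquad\|Y_i-Y_0\|\le2\varphi(a),\qquad\|Y_i-v\|\le3\rho_n.
$$
For $i\ge1$ we obtain
$$
\|G_i(Y_i)\|\le\delta+a\varphi(a)+6\sigma a\rho_n=(1+6\sigma)a\rho_n.
$$
By \eqref{basic}, $b\|w_i-v\|\le\|G_i(w_i)\|+\|G_i(Y_i)\|+b\|Y_i-v\|$. Together with \eqref{w} and $bd_n\le a\rho_n$ this yields
$$
(1-\sigma)bD\le(1+9\sigma)a\rho_n.
$$
Hence $D\le3\rho_n/\sigma$. Estimate \eqref{res} follows from \eqref{two}, because $(1+2\sigma)(1+9\sigma)\le(1-\sigma)(1+18\sigma)$ for $\sigma\le1/6$.

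{\it Comparison with a smaller parameter.} Let $k\ge n$ and $i:=\min\{k-n,m\}$. Then
\begin{align*}
F(w_i)+a_kw_i-f_\delta={}&G_i(w_i)+(2^{-i}-2^{n-k})p\\
&+2^{n-k}(p+av)+(a_k-b)(w_i-v).
\end{align*}
The second term vanishes unless $i=m$. So the four terms have norms at most $\sigma bD$, $\sigma bD$, $\sigma aD$ and $aD$, and their sum is at most $2aD$. By \eqref{basic}, $\|w_i-V_{a_k}\|\le(2aD+\delta)/a_k$. Since $\|u_n-w_i\|\le2D$, we get $\|u_n-y\|\le\rho_k+4aD/a_k$. Now \eqref{two} gives \eqref{err}.
\end{proof}

Next we show how to satisfy \eqref{v} and \eqref{w} by Newton steps. Let $G$ be continuous, monotone and G\^ateaux differentiable, and let $z\in H$, $T>0$. The following {\it procedure} integrates the dynamical system $\dot x=-G(x)-(x-z)/t$ over $[0,T]$, starting from the state $(t,x)=(0,z)$. A {\it trial} on an interval $[t,t']$ of length $\Delta$ computes
$$
\tilde x:=\frac{\Delta z+tx-t\Delta G(x)}{t'},\qquad
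x':=\tilde x-(I+\Delta G'(\tilde x))^{-1}\Phi(\tilde x),
$$
where $\Phi(w):=w+\Delta G(w)-(\Delta z+tx)/t'$. The inverse exists and has norm at most 1, since $G'(\tilde x)$ is monotone. If
\begin{equation}\label{test}
\|\Phi(x')\|\le\tfrac12\|x'-\tilde x\|,
\end{equation}
the interval is accepted and the state becomes $(t',x')$. Otherwise it is rejected, and its left half and then its right half are processed in the same way. The first trial is made on $[0,T]$.

This step, the test \eqref{test} and the energy inequality \eqref{energy} below are due to Jiang and Yoon \cite{JY}. We replace their line search, which uses the Lipschitz constant of $G'$, by halving, and give a full proof.

\begin{lem}\label{newton}
Let $G(x^*)=0$, $r:=\|z-x^*\|$, and let $\|G'\|\le L_1$ on the closed ball $B:=B(x^*,3r)$. Then the procedure ends, at a point $x$ with $\|G(x)\|\le2r/T$. If $G'$ is $L_2$-Lipschitz on $B$, it makes at most $1+276(L_2Tr)^{2/5}$ trials.
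\end{lem}

\begin{proof}
By translation let $z=0$. Consider any step satisfying \eqref{test}, however $x'$ was produced. Put
$$
P:=tG(x),\quad P':=t'G(x'),\quad Q:=P'-P,\quad q:=\frac{t'}\Delta(\tilde x-x').
$$
Then
\begin{equation}\label{step}
\Phi(w)=w-\tilde x+\frac\Delta{t'}\big(t'G(w)-P\big),\qquad t'x'=tx-\Delta(P+q),
\end{equation}
and \eqref{test} reads $\|Q-q\|\le\frac12\|q\|$. By monotonicity and \eqref{step},
$$
0\le\frac{tt'}\Delta\langle G(x')-G(x),x'-x\rangle=\langle P,x+P+q\rangle-\langle P',x'+P+q\rangle.
$$
So the increment of $2\langle P,x\rangle+\|P\|^2$ is at most $\|Q-q\|^2-\|q\|^2\le-\frac34\|q\|^2$. This quantity is initially zero, and $\langle P,x\rangle\ge\langle P,x^*\rangle$. Hence, at every state,
\begin{equation}\label{energy}
\|P+x^*\|^2+\tfrac34\sum\|q\|^2\le r^2,
\end{equation}
where the sum is over the preceding steps. In particular, $\|P\|\le2r$, which is the asserted bound at $t=T$. Also $\|P+q+x^*\|\le\|P'+x^*\|+\frac12\|q\|\le2r$. The relations
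\begin{align*}
t'(x'-x^*)&=t(x-x^*)-\Delta(P+q+x^*),\\
t'(\tilde x-x^*)&=t(x-x^*)-\Delta(P+x^*)
\end{align*}
show by induction that all states and all points $\tilde x$ lie in $B(x^*,2r)$. The zero $\bar x$ of $\Phi$ satisfies \eqref{test}, so it lies there too. Thus $d:=\|\bar x-\tilde x\|\le4r$.

Let $K(w):=\Delta[G(w)-G(\tilde x)-G'(\tilde x)(w-\tilde x)]$. For $w\in B$,
$$
\|K(w)\|\le\Delta\min\{2L_1,\tfrac12L_2\|w-\tilde x\|\}\,\|w-\tilde x\|,
$$
where the entry with $L_2$ is omitted if $G'$ is not Lipschitz. The Newton point satisfies $x'-\bar x=(I+\Delta G'(\tilde x))^{-1}K(\bar x)$ and $\Phi(x')=K(x')$. Suppose that $8L_1\Delta\le1$ or $2L_2\Delta d\le1$. Then $\|x'-\bar x\|\le d/4$, so $x'\in B$ and $\|\Phi(x')\|\le\frac5{16}\|x'-\tilde x\|$, and the trial is accepted. In particular, all short intervals are accepted and the procedure ends.

It remains to count the rejections; we may assume $L_2r>0$. Give $[t,t']$ the weight $\omega:=Tt'/\Delta^2$. We have just shown that a rejected interval satisfies $\omega<2L_2T\,t'd/\Delta$.

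Call a rejected interval {\it terminal} if both its halves are accepted. Let $q_1,Q_1,q_2,Q_2$ belong to these halves, and let $x_2$ be the state after them. With $\tilde x,\Phi,d$ referring to the whole interval, \eqref{step} gives
$$
\tilde x-x_2=\frac\Delta{2t'}(q_1+Q_1+q_2),\qquad\Phi(x_2)=x_2-\tilde x+\frac\Delta{t'}(Q_1+Q_2).
$$
By \eqref{basic}, $d\le\|x_2-\tilde x\|+\|\Phi(x_2)\|$. Since $\|Q_i\|\le\frac32\|q_i\|$,
$$
t'd/\Delta\le4\|q_1\|+\tfrac52\|q_2\|\le5(\|q_1\|^2+\|q_2\|^2)^{1/2}.
$$
By \eqref{energy}, the sum of $\omega^2$ over the terminal intervals is at most $134(L_2Tr)^2$.

The $j$th dyadic interval of length $2^{-l}T$ has weight $j2^l$. So at most $\sum_l\min\{2^l,\Omega2^{-l}\}\le4\sqrt\Omega$ dyadic intervals have weight below a given $\Omega>0$. Passing to a half at least doubles the weight. Hence a terminal interval of weight $\omega$ lies in no dyadic interval of weight $\ge\Omega$ if $\omega<\Omega$, and otherwise in at most $1+\log_2(\omega/\Omega)\le\omega^2/\Omega^2$ of them. Every rejected interval contains a terminal one. The number of rejections is therefore at most
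$$
4\sqrt\Omega+134(L_2Tr)^2\Omega^{-2}.
$$
Take $\Omega=(L_2Tr)^{4/5}$ and note that each rejection creates two trials.
\end{proof}

\begin{rem}\label{rel}{\rm
Let $G-\lambda I$ be monotone, $\lambda>0$, and take $T=2(1+\sigma)/(\sigma\lambda)$. By \eqref{basic}, $r\le\|x-z\|+\|G(x)\|/\lambda$. So the output of the procedure satisfies
$$
\|G(x)\|\le\sigma\lambda\|x-z\|,\qquad r\le(1+\sigma)\|x-z\|.
$$
With $G=F+a_nI-f_\delta$, $\lambda=a_n$, $z=v_{n-1}$ this gives \eqref{v}. With $G=G_i$, $\lambda=\sigma a_n$, $z=v_n$ it gives \eqref{w}. A trial evaluates $F$ twice and $F'$ once, and inverts $F'(\tilde x)$ plus a positive multiple of $I$ on one vector. We count it as one {\it Newton step}.
}\end{rem}

\subsection{Main result}

The scheme is as follows. Put $v_0=0$. For $n=1,2,\dots$ find $v_n$ satisfying \eqref{v}, then find $w_1,\dots,w_m$ satisfying \eqref{w}, and define $u_n$ by \eqref{u}. Such elements always exist, because exact zeros satisfy these inequalities. Only $F$, $f_\delta$, $a_0$ and $\sigma$ enter the construction.

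\begin{thm}\label{main}
Let $F$ be continuous and monotone, and let \eqref{eq} be solvable. Let $C>1$, and choose $\sigma\in(0,1/6]$ with $1+18\sigma<C$. Denote by $c$ constants depending only on $C$ and $\sigma$.

{\rm(i)} For all $\delta>0$ and $\|f_\delta-f\|\le\delta$ there is a unique $n_\delta\ge1$ with
\begin{equation}\label{stop}
\|F(u_{n_\delta})-f_\delta\|\le C\delta<\|F(u_n)-f_\delta\|,\qquad1\le n<n_\delta.
\end{equation}

{\rm(ii)} One has $\|u_{n_\delta}-y\|\to0$ as $\delta\to0$, uniformly in $f_\delta$. Moreover, for every majorant $\varphi$,
\begin{equation}\label{oracle}
\|u_{n_\delta}-y\|\le c\inf_{0<a\le a_0}\Big(\varphi(a)+\frac\delta a\Big).
\end{equation}

{\rm(iii)} Let \eqref{M1} hold, and let the scheme be implemented as in Remark~\ref{rel}. Then the total number $W_\delta$ of Newton steps up to the stop, rejected trials included, is finite. If \eqref{M2} holds too, then $W_\delta=o(\delta^{-2/5})$. If, in addition, $Ea^\nu$ is a majorant, then, as $\delta\to0$,
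\begin{equation}\label{work}
W_\delta=\begin{cases}
O(\delta^{-2/5}),&\nu=0,\\
O\big(\delta^{-\frac25\frac{1-\nu}{1+\nu}}\log\frac1\delta\big),&0<\nu<1,\\
O\big(\log^2\frac1\delta\big),&\nu=1.
\end{cases}
\end{equation}
The constants in \eqref{work} depend only on $C,\sigma,a_0,E,\nu$ and on $M_1(R),M_2(R)$ with $R=cEa_0^\nu$.
\end{thm}

\begin{proof}
Fix a majorant and put $\tau:=C/(1+18\sigma)-1>0$. Let $n_*$ be the first $n\ge1$ with $a_n\varphi(a_n)\le\tau\delta$. By \eqref{res}, the residual of $u_{n_*}$ is at most $C\delta$. This proves (i), with $n_\delta\le n_*$.

Apply \eqref{err} with $n=n_\delta$ and $k=n_*$:
$$
\|u_{n_\delta}-y\|\le(1+\tau+12C\sigma^{-2})\frac\delta{a_{n_*}}.
$$
If $a\le2a_{n_*}$, then $\delta/a_{n_*}\le2\delta/a$. If $2a_{n_*}<a\le a_0$, then $n_*\ge2$, and the minimality of $n_*$ gives
$$
\delta/a_{n_*}<2\varphi(2a_{n_*})/\tau\le2\varphi(a)/\tau.
$$
This proves \eqref{oracle}. The majorant \eqref{phi0} and the choice $a=\sqrt\delta$ give the convergence.

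We turn to (iii). Finiteness follows from Lemmas~\ref{corr} and \ref{newton}. Assume \eqref{M2}, and let $\delta\le a_0\varphi(a_0)$. For $1\le n\le n_*$ we have $4a_n\varphi(a_n)\ge a_{n-1}\varphi(a_{n-1})\ge\min\{1,\tau\}\delta$. Thus
\begin{equation}\label{small}
\delta\le c\,a_n\varphi(a_n),\qquad\rho_n\le c\,\varphi(a_n),\qquad1\le n\le n_*.
\end{equation}
Stage $n$ calls the procedure $m+1$ times. In the call for $w_i$, $0\le i\le m$, where $w_0=v_n$, one has $T\le c/a_n$ and $r\le2D_i\le c\rho_n$. By Lemma~\ref{path} and \eqref{small}, all the balls in Lemma~\ref{newton} lie in $B(0,R)$ with $R=c\varphi(a_0)$. Write $M_j=M_j(R)$. The stage costs at most
$$
m+1+c\,(M_2/a_n)^{2/5}\sum_{i=0}^mD_i^{2/5}
$$
Newton steps.

If $m\ge2$, then \eqref{id} with $i=1$ gives $\|p\|\le2(M_1+a_n)D_1$, while \eqref{u} gives $2^{1-m}\|p\|>\sigma^2a_nD_1$. So in all cases $m+1\le c\log(2+M_1/a_n)$.

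Further, $\|p\|\le a_n(\|y\|+3\rho_n)$ by \eqref{v} and Lemma~\ref{path}. Hence \eqref{u} and Lemma~\ref{corr} give
$$
D_i\le c\min\{\rho_n,\ 2^{-i}(\|y\|+\rho_n)\}\quad(i<m),\qquad D_m\le c\rho_n.
$$
It follows that $\sum_iD_i^{2/5}\le c\rho_n^{2/5}\log(2+\|y\|/\rho_n)$. Using \eqref{small}, we arrive at
\begin{equation}\label{sum}
W_\delta\le c\sum_{n=1}^{n_*}\bigg[\log\Big(2+\frac{M_1}{a_n}\Big)+\Big(\frac{M_2\varphi(a_n)}{a_n}\Big)^{2/5}\log\Big(2+\frac{\|y\|}{\varphi(a_n)}\Big)\bigg].
\end{equation}
For the majorant \eqref{phi0}, the $n$th term is $o(2^{2n/5})$ and does not depend on $\delta$, and $2^{n_*}=O(1/\delta)$ by \eqref{small}. So $W_\delta=o(\delta^{-2/5})$. For $\varphi(a)=Ea^\nu$, the $n$th term is $O\big(n+(1+\nu n)2^{2(1-\nu)n/5}\big)$, and $2^{n_*}=O(\delta^{-1/(1+\nu)})$. Summation gives \eqref{work}.
\end{proof}

\begin{rem}{\rm
If $Ea^\nu$ is a majorant and $\delta\le Ea_0^{1+\nu}$, then \eqref{oracle} gives
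\begin{equation}\label{rate}
\|u_{n_\delta}-y\|\le cE^{\frac1{1+\nu}}\delta^{\frac\nu{1+\nu}}.
\end{equation}
For example, the variational source condition of \cite[Section 3.3]{HKR} with exponent $\mu\le1/2$ yields $\nu=\mu/(2-2\mu)$. So the rate $\delta^{\mu/(2-\mu)}$, obtained there by balancing, holds here under Morozov's principle. Since the iterates do not use $\delta$, the rule with $\gamma<1$ is covered too: for $\delta\le1$, apply the theorem with $\delta^\gamma$ as the noise level.
}\end{rem}

\subsection{Sharpness of the main result}

Let $\dim H=\infty$ and $a_0=1$. Denote by $\mathcal P(\nu,E)$ the class of solvable problems \eqref{eq} such that $F$ is monotone, $\|F'(0)\|\le5$, $F'$ is $5$-Lipschitz on $H$, and $Ea^\nu$ is a majorant. A {\it method} is any deterministic rule that receives $\delta$ and $f_\delta$, queries $F$ and $F'$ at successively chosen points, and returns some $u\in H$. The guarantees assumed below refer to all data with $\|f_\delta-f\|\le\delta$.

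\begin{thm}\label{lower}
Let $K\ge1$, $E>0$ and $0\le\nu<1$. There is $c_0>0$ such that the following holds for all sufficiently small $\delta$.

{\rm(i)} Suppose that a method guarantees $\|F(u)-f_\delta\|\le K\delta$ on $\mathcal P(\nu,E)$, or that $\nu>0$ and it guarantees $\|u-y\|\le K\delta^{\nu/(1+\nu)}$ there. Then it makes at least $c_0\delta^{-\frac25\frac{1-\nu}{1+\nu}}$ queries on some problem of this class.

{\rm(ii)} Suppose that a method is adaptive, in the sense that it guarantees $\|u-y\|\le KE_1^{2/3}\delta^{1/3}$ on $\mathcal P(\frac12,E_1)$ for every $E_1\ge2$. Then it makes at least $c_0\delta^{-2/15}\log\frac1\delta$ queries on some problem in $\mathcal P(\frac12,2)$.
\end{thm}

\begin{proof}
We use a chain of hidden directions. This device is standard; see \cite{JY,ZW}, which treat the residual for exact data, that is, the case $\nu=0$.

Fix a smooth $\theta$ with $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$, $0\le\theta'\le2$ and $\int_0^1\theta=\frac12$. For $h>0$ let $\psi(t):=h\int_0^{t/h}\theta$, so that $(t-h/2)_+\le\psi(t)\le t_+$. The {\it chain} on orthonormal vectors $e_1,\dots,e_L$ is
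$$
S(x):=\sum_{i=1}^{L-1}\psi(\langle x,e_i\rangle)e_{i+1}.
$$
One has $S(0)=0$, $\|S'\|\le1$ and $\|S''\|\le2/h$.

The vectors can be selected while a method runs. Fix $e_1$. On receiving the $i$th query, $i<L$, choose $e_{i+1}$ orthogonal to the earlier vectors and to all queries so far. Since $\psi(0)=\psi'(0)=0$, the values of $S$ and $S'$ at this query do not depend on later choices. At the end, choose the remaining vectors orthogonal to all queries and to the output, if there is one.

{\it Proof of} (i). For a constant $A$, put $\lambda:=A\delta^{1/(1+\nu)}$, $R:=E\lambda^\nu$, and
$$
N:=\Big\lfloor\Big(\frac R{40\lambda}\Big)^{2/5}\Big\rfloor,\qquad\kappa:=8N\lambda,\qquad\ell:=\frac R{\sqrt{2N}},\qquad h:=\frac\ell{8N}.
$$
With a chain on $2N$ vectors, let
$$
F(u):=\lambda u+\kappa(u-S(u)),\qquad f=f_\delta:=(\lambda+\kappa)\ell e_1.
$$
Then $F-\lambda I$ is monotone, $\|F''\|\le2\kappa/h\le5$, and $\|F'(0)\|\to0$ as $\delta\to0$. The solution is $y=\sum y_ie_i$, where $y_1=\ell$ and $(1+\frac1{8N})y_{i+1}=\psi(y_i)$. Thus $y_i-2h\le y_{i+1}\le y_i$, so $\ell/2\le y_i\le\ell$ and $\|y\|\le R\le E$. By \eqref{basic},
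$$
\|V_a-y\|\le\frac{aR}{a+\lambda}\le Ea^\nu.
$$
So the problem belongs to $\mathcal P(\nu,E)$.

After fewer than $N$ queries the output $u$ is orthogonal to $e_{N+1},\dots,e_{2N}$. Then $\|u-y\|\ge R/3$ and $\|F(u)-f_\delta\|\ge\lambda R/3$. For large $A$ this contradicts the assumed guarantee. Since $N$ has the asserted order, (i) follows.

{\it Proof of} (ii). We build about $\log\frac1\delta$ chains, so that a query meets at most one of them and each must be followed to its end.

{\it Parameters.} Let $\Gamma:=256K^3$, define $r$ by $\delta=2r^3$, and put
$$
N:=\lfloor(512\Gamma^3r)^{-2/5}\rfloor,\quad h:=\frac r{16\Gamma N^{3/2}},\quad\kappa:=32\Gamma^2r^2N,\quad R:=2r^{24/25}.
$$
Let $\mu_j:=(4\Gamma)^{-2j}r^2$, and let $J$ be the last $j$ with $\mu_j\ge r^{51/25}$. Then $JN$ has the order $\delta^{-2/15}\log\frac1\delta$, and
\begin{equation}\label{par}
\begin{gathered}
\kappa\le h,\qquad8\kappa N^2h^2=r^4,\qquad\kappa h\sqrt N=2\Gamma r^3,\\
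\kappa R=O(r^{64/25})=o(\mu_J^{5/4}).
\end{gathered}
\end{equation}
Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on $[\frac1{2\Gamma},\Gamma]$, and with compact support in $(\frac1{4\Gamma},4\Gamma)$. The functions $\chi_j(\xi):=\chi(\xi^2/\mu_j)$ have disjoint supports.

{\it The operators.} Write $H=\mathbb Re_0\oplus H_0\oplus\dots\oplus H_J$, with $\|e_0\|=1$ and all $H_j$ infinite-dimensional. Accordingly, write $u=(1+\xi)e_0+x_0+\dots+x_J$. Let $g\in H_0$ be a unit vector, and let $S_j$ be a chain on $e_{j,1},\dots,e_{j,N}\in H_j$, $1\le j\le J$. Define
\begin{align*}
F(u):={}&\xi|\xi|e_0+r^2x_0+\sum_{j=1}^J\Big[\mu_j+14\kappa\,\theta\Big(\frac{\|x_j\|}R-1\Big)\Big]x_j\\
&+\sum_{j=1}^J\chi_j(\xi)\,\theta\Big(3-\frac{\|x_j\|}R\Big)B_j(u),\\
B_j(u):={}&\kappa\big[x_j-S_j(x_j)-Nh\,\zeta(u)e_{j,1}\big],\qquad\zeta(u):=\theta\big(1-2\langle u,g\rangle/r\big).
\end{align*}
For a given $j$ put $s:=r^3/\mu_j$ and $\ell:=s/\sqrt N$, so that $16\Gamma^2r\le s\le R/2$. Let $F_j$ be obtained from $F$ by replacing the one operator $B_j$ by $\kappa[x_j-\hat S(x_j)]$, where
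$$
\hat S(x):=S_j(x)+\big[Nh+\psi(\langle x,e_{j,N}\rangle)-\psi(\langle x,e_{j,N}\rangle-\ell)\big]e_{j,1}.
$$
Again $\|\hat S'\|\le1$ and $\|\hat S''\|\le2/h$.

{\it Smoothness and monotonicity of $F$ and $F_j$.} Near any point at most one term of the last sum in $F$ is nonzero. For $\|x_j\|\le3R$, both versions of $B_j$ satisfy
$$
\|B_j\|\le7\kappa R,\qquad\|B_j'\|\le3\kappa,\qquad\|B_j''\|\le2+O(\kappa/r).
$$
The factors depending on $\xi$ or $\|x_j\|$ in the two sums have first derivatives $O(\mu_J^{-1/2})$ and second derivatives $O(\mu_J^{-1})$. Hence $F'$ and $F_j'$ have Lipschitz constant at most $4+O(\kappa R/\mu_J)\le5$. Their norm at $u=0$ equals 2.

Consider the quadratic form of the derivative at a vector $k=\eta e_0+k_0+\dots+k_J$. The first line of $F$ contributes at least
$$
2|\xi|\eta^2+r^2\|k_0\|^2+\sum_j\mu_j\|k_j\|^2,
$$
plus $14\kappa\|k_j\|^2$ for each $j$ with $\|x_j\|\ge2R$. The product rule splits the contribution of the second line into three parts.
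\begin{itemize}
\item The derivative of $\theta(3-\|x_j\|/R)$ contributes at least $-14\kappa\|k_j\|^2$, and only where $\|x_j\|\ge2R$.
\item The derivative of $\chi_j$ contributes $O(\kappa R\mu_j^{-1/2})|\eta|\|k_j\|=o(\mu_j^{3/4})|\eta|\|k_j\|$, and only where $\xi^2\ge\mu_j/(4\Gamma)$. This is absorbed by $2|\xi|\eta^2+\mu_j\|k_j\|^2$.
\item The derivative of the modified $B_j$ contributes a nonnegative term. For the original $B_j$, the vector $S_j'k_j$ is orthogonal to $e_{j,1}$ and has norm at most $\|k_j\|$. So $\langle k_j-S_j'k_j,k_j\rangle\ge\frac12\langle k_j,e_{j,1}\rangle^2$. Since $|\zeta'(u)k|\le4\|k_0\|/r$, the contribution is at least $-8\kappa N^2h^2r^{-2}\|k_0\|^2=-r^2\|k_0\|^2$.
\end{itemize}
Thus $F$ and all $F_j$ are monotone.

{\it The problem $F(u)=r^3g$.} Let $\xi\in(-1,0)$ solve $\xi^2=a(1+\xi)$. Then $\xi^2\le a$, and $a\le2\xi^2$ whenever $\xi^2\le1/4$. We claim that
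\begin{equation}\label{Va}
V_a=(1+\xi)e_0+\frac{r^3}{r^2+a}\,g.
\end{equation}
Indeed, if some $\chi_j(\xi)\ne0$, then $a\le r^2$, so that $\zeta$, and with it $B_j$, vanishes at this point. Letting $a\to0$ gives $y=e_0+rg$, and $\|V_a-y\|\le2\sqrt a$. The problem belongs to $\mathcal P(\frac12,2)$.

{\it The problem $F_j(u)=r^3(g+e)$, where $e:=N^{-1/2}\sum_ie_{j,i}$.} Write $\mu=\mu_j$ and $\alpha=\chi_j(\xi)$. On the span of the $e_{j,i}$ consider the contraction
$$
\Theta(x):=\frac{\alpha\kappa\hat S(x)+\mu se}{\alpha\kappa+\mu+a}.
$$
It preserves the coordinatewise order and maps the cube $[0,\ell+Nh]^N$ into itself. So its fixed point $x$ lies in this cube, and $\|x\|\le s+r\le R$. Substitution shows that the Lavrentiev solution is now the element \eqref{Va} plus $x$.

All coordinates of $x$ are at least
$$
\ell':=\ell\min\Big\{1,\frac{\mu(1+\alpha\Gamma)}{\mu+a}\Big\}-Nh.
$$
This is clear if $\ell'\le0$. Otherwise let $z$ have the coordinates $z_i=\ell'+(N+1-i)h$, which do not exceed $\ell$. The $i$th coordinate of $\hat S(z)$ is at least $z_i+h/2$. Since $\kappa h/2=\Gamma\mu\ell$ by \eqref{par}, and $(\mu+a)z_i\le\mu\ell(1+\alpha\Gamma)$, we get $\Theta(z)\ge z$. Iterating $\Theta$ gives $x\ge z$. Consequently
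\begin{equation}\label{alt}
\|x-se\|\le r+s\,\frac{(a-\alpha\Gamma\mu)_+}{\mu+a}.
\end{equation}
If $\alpha=0$, then $x=\mu se/(\mu+a)$ and the term $r$ can be dropped. If $\alpha>0$, then $a\ge\mu/(4\Gamma)$, so $r\le s\sqrt{a/(\Gamma\mu)}$. The second term in \eqref{alt} vanishes for $\mu/\Gamma\le a\le\Gamma\mu$, where $\alpha=1$. For other $a$ it is at most $s\min\{1,a/\mu\}\le s\sqrt{a/(\Gamma\mu)}$. Hence this problem has the minimal-norm solution $y+se$ and belongs to $\mathcal P(\frac12,E_1)$ with $E_1=4s/\sqrt{\Gamma\mu}\ge4$.

{\it Conclusion.} The data $f_\delta=0$ are admissible for all these problems. Run the method on $F$ for at most $JN$ queries. Select the vectors of $S_j$ as described above, counting only the queries with $\xi\in\operatorname{supp}\chi_j$; the other answers do not involve these vectors. Answer with $\zeta=1$ and $\zeta'=0$, and at the end choose $g$ orthogonal to all queries, which makes the answers correct.

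Suppose that the method stops after fewer than $JN$ queries. Then some chain $S_j$ has received fewer than $N$ of them, and these are all orthogonal to $e_{j,N}$. So $F_j$ gives the same answers as $F$, and the output $u$ is the same. The assumed guarantee yields
$$
\|u-y\|\le2Kr<s/2,\qquad\|u-y-se\|\le K(32/\Gamma)^{1/3}s=s/2.
$$
This is impossible, since $\|e\|=1$.
\end{proof}

\begin{rem}{\rm
By \eqref{stop} and \eqref{rate}, our scheme has the guarantees assumed in Theorem~\ref{lower}. So \eqref{work} has the best possible order for $\nu=0$ and, among adaptive methods, for $\nu=1/2$. For the other $\nu\in(0,1)$ the exponent is best possible, but we have not determined whether the logarithm is needed. No optimality is claimed for $\nu=1$.
}\end{rem}

\end{document}
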